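# When a Softer Worst-Group Objective Makes Agreement Labels Cheap

Claude

*Autonomous unpublished manuscript*

## Abstract

If candidate classifiers disagree on a fraction $q$ of each group, average-risk selection to tolerance $\tau$ takes order $q^2/\tau^2$ labels. Worst-group selection loses this saving, because agreement labels determine which group is worst. We ask which objectives keep it, and which is cheapest among those within $\varepsilon$ of the worst-group risk. For monotone, shift-equivariant objectives, the saving survives exactly when the gradient is Lipschitz. With $G$ groups, $M$ candidates, and small $q$ and $\tau$, the least agreement-label complexity of an objective within $\varepsilon$ of the maximum is

$$\Theta\left(\frac{q^2}{\varepsilon^2\tau^2}\,k\log^2\frac{eG}{k}\right),\qquad k=\min\{G,\lfloor\log_2M\rfloor\}.$$

The lower bound covers adaptive selectors and assumes neither convexity, smoothness, nor symmetry. A Tsallis-penalized maximum attains it. For large banks, a squared Hellinger penalty is optimal, while softmax costs a factor $\Omega(\log^2G)$ more.

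## 1 Introduction

Similar models are cheap to compare by average error, since only the points on which they disagree need labels (Sawade et al., 2012). Anonymous (2027) showed that worst-group error behaves differently. With two candidates and fixed confidence, adding a second group raises the label complexity from $\Theta(q^2/\tau^2)$ to $\Theta(1/\tau^2)$. The additional labels must come from points on which the candidates agree.

An evaluator, however, chooses the objective. A benchmark could publish a score that always lies within $\varepsilon$ of the worst-group error and then rank submissions by that score. This raises a design question: which such score resolves close comparisons with the fewest agreement labels?

We first identify the property that controls the cost. Up to a factor depending only on $G$, the agreement-label complexity of every objective is determined by a mixed second difference (Theorem 1). The quadratic saving holds if and only if the gradient is Lipschitz. Averaging the worst few groups, or taking the worst case over any fixed set of two or more group mixtures, recovers none of it.

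Our main result optimizes over all objectives within $\varepsilon$ of the maximum, with constants independent of $G$ and $M$ (Theorem 2). The optimum depends on the size of the candidate bank. Softmax is essentially the smoothest approximation of the maximum, yet for large banks it is not the cheapest. The optimal objective accepts high curvature where few groups carry the weight, because a selector can concentrate its labels on those groups.

## 2 Related Work

**Labels for group objectives.** Our closest predecessor is Anonymous (2027), whose oracle and agreement decomposition we use. Rittler and Chaudhuri (2023) and Zhang and Zhou (2025) study active learning under the worst-group objective. Their agnostic bounds contain an additive term that does not shrink with disagreement, and Zhang and Zhou prove such a term necessary for proper learners. Alternatives to the maximum include conditional value-at-risk, or CVaR (Williamson and Menon, 2019), and tilted risk (Li et al., 2021). The link between linearity and invariance to group-specific offsets is classical (d'Aspremont and Gevers, 1977).

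**Estimating functions of means.** Baharav et al. (2022) allocate samples according to the gradient of a known smooth function. Wang et al. (2022) estimate functionals of a population of arms. A recent preprint (arXiv:2612.50848) shows that the location of curvature affects the cost of adaptive nested estimation. These works fix the target function. We optimize over the target and measure the cost of selection.

**Smoothing the maximum.** Softmax (Nesterov, 2005) has an essentially optimal tradeoff between approximation and smoothness (Epasto et al., 2020; Samakhoana and Grimmer, 2025). Through Theorem 1, such bounds give the factor $\log^2G$ for two candidates and smooth convex objectives. They do not determine the dependence on $M$.

Tsallis penalties are standard in bandit algorithms (Audibert and Bubeck, 2009; Abernethy et al., 2015), and Eldowa et al. (2023) tune the exponent by a logarithmic ratio. Appendix D.3 uses the standard analysis, in the composite form of Duchi et al. (2010). Our lower bound combines the repeated halving familiar from smoothing bounds, the Sauer–Shelah lemma, and Minty's (1962) parametrization of monotone relations.

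## 3 Setting: Selection Under a Chosen Objective

There are $G\ge2$ groups and $M\ge2$ binary classifiers. The masses of the group–prediction strata are known, and a query to a stratum returns a fresh independent label. In each group, the points on which the candidates are not unanimous have mass at most $q\le1/16$. Candidate $m$ has risk vector

$$R_m=d_m+c,\qquad d_m\in[0,q]^G,$$

where $d_m$ is its disagreement error and $c$ is the shared agreement error. The selector is given every $d_m$. One agreement query in group $g$ supplies a $[0,1]$-valued sample with mean $c_g$: draw an agreement point and multiply its error indicator by the agreement mass.

An *objective* is a coordinatewise nondecreasing function $\Phi:\mathbb R^G\to\mathbb R$ with $\Phi(r+t\mathbf1)=\Phi(r)+t$. These properties make $\Phi$ 1-Lipschitz in the sup norm, which we write as $\|\cdot\|$. An objective is *$\varepsilon$-faithful* if

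$$\max_gr_g-\varepsilon\le\Phi(r)\le\max_gr_g\qquad\text{for all }r.$$

We assume that every $R_m$ lies in

$$\mathcal X=\{r:\max_gr_g-\min_gr_g\le1/2\},$$

as it does when the candidates beat chance in every group. This keeps Theorem 1 away from degenerate label laws. The upper bound in Theorem 2 does not use it.

Let $A_\Phi(M,q,\tau)$ be the minimax expected number of agreement queries over selectors that terminate almost surely and satisfy, on every instance,

$$\mathbb P\Big\{\Phi(R_{\widehat m})-\min_m\Phi(R_m)>\tau\Big\}\le\frac1{10}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\kappa>0$ is a small universal constant.

## 4 Which Objectives Keep the Quadratic Saving?

Agreement labels matter to the extent that a shared change $e$ alters the comparison between two nearby risk vectors. Define

$$\omega_\Phi(q)=\sup\frac{|\Phi(x+d+e)-\Phi(x+d)-\Phi(x+e)+\Phi(x)|}{\|e\|},\tag{1}$$

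where $\|d\|\le q$, $e\ne0$, and all four points lie in $\mathcal X$.

**Theorem 1 (Agreement modulus).** *For every objective and every $M\ge2$,*

$$\omega_\Phi(q)^2\ \lesssim\ \liminf_{\tau\to0}\tau^2A_\Phi(M,q,\tau)\ \le\ \sup_{\tau>0}\tau^2A_\Phi(M,q,\tau)\ \lesssim\ G\log(2G)\,\omega_\Phi(q)^2.$$

**Corollary 1 (Classification).** *Fix $G$ and $M$.*

1. *Agreement labels are never needed if and only if $\Phi$ is affine on $\mathcal X$.*
2. *The bound $A_\Phi=O(q^2/\tau^2)$ holds uniformly in $q,\tau$ if and only if $\Phi$ has a Lipschitz gradient on the interior of $\mathcal X$.*
3. *If $\Phi$ is positively homogeneous and nonlinear, then $\omega_\Phi$ is a positive constant. As $\tau\to0$, the cost is therefore $\Theta(\tau^{-2})$, with constants independent of $q$.*

The third case includes the maximum, CVaR, Gini-weighted risk, and every function $\max_{w\in W}\langle w,r\rangle$ in which $W$ contains at least two group mixtures. To recover the saving, an objective must have a scale below which it becomes nearly linear. Appendix B proves both results.

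## 5 How Cheap Can a Faithful Objective Be?

Put

$$k=\min\{G,\lfloor\log_2M\rfloor\},\qquad L=\log(eG/k),\qquad p=L+1.$$

With $\Delta_G$ the probability simplex, define

$$\Phi^\star(r)=\max_{w\in\Delta_G}\left\{\langle w,r\rangle-\varepsilon\left(1-\frac1G\sum_g(Gw_g)^{1-1/p}\right)\right\}.\tag{2}$$

By Jensen's inequality the penalty lies in $[0,\varepsilon]$, so $\Phi^\star$ is an $\varepsilon$-faithful objective. It depends on neither $q$ nor $\tau$.

**Theorem 2 (Optimal softening).** *Let $0<\varepsilon\le1/32$.*

*(a) For every $\varepsilon$-faithful objective and $\tau\le\kappa\min\{q,\varepsilon/L\}$,*

$$A_\Phi(M,q,\tau)\gtrsim\frac{k}{\tau^2}\min\left\{1,\frac{Lq}{\varepsilon}\right\}^2.$$

*(b) If $q\le\varepsilon/(50L)$ and $\tau\le1$, then*

$$A_{\Phi^\star}(M,q,\tau)\lesssim\frac{kL^2q^2}{\varepsilon^2\tau^2}+\frac{\sqrt k\,L\,G\log(2G)}{\varepsilon\tau}.$$

*In particular, for $q\le\varepsilon/(50L)$ and $\tau\le\kappa q^2/(\varepsilon G\log(2G))$,*

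$$\inf_{\Phi\ \varepsilon\text{-faithful}}A_\Phi(M,q,\tau)\asymp\frac{kL^2q^2}{\varepsilon^2\tau^2}.\tag{3}$$

### 5.1 Why no objective does better

Follow a weight vector from the uniform distribution on about $G$ groups to one on about $k$ groups, halving $\Theta(k)$ blocks at each step. There are $\Theta(L)$ steps, and they share the approximation allowance $\varepsilon$. At some step, $\Phi$ must therefore bend at scale $\varepsilon/L$ in $\Theta(k)$ directions at once.

A counting argument localizes this bending. It produces $2^{\Theta(k)}$ candidates within distance $q$ of one another and equally many agreement vectors within distance $s$. Each agreement vector has its own winner, by a margin of order $sqL/\varepsilon$. A label carries $O(s^2)$ information, and identifying the winner requires $\Omega(k)$. Taking $s\asymp\tau\varepsilon/(qL)$ gives (a). Appendix C supplies the proof.

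### 5.2 A selector that attains the bound

> **Algorithm 1: Selection under $\Phi^\star$**
>
> 1. Form a pilot estimate $\widetilde c$. Linearize each candidate's score using $w_m=\nabla\Phi^\star(d_m+\widetilde c)$.
> 2. Call group $g$ *sharp* if $w_{1g}>\lambda^{-p}/G$, where $\lambda=4p^2q/((p-1)\varepsilon)$.
> 3. Estimate each other $c_g$ from $\lceil nw_{1g}\rceil$ fresh agreement labels.
> 4. Run $n$ rounds of mirror descent on the sharp groups, and draw a candidate from the average iterate.

Outside the sharp groups, the candidates' weights are nearly equal, so most of the estimation error cancels. There are at most $k\lambda^2$ sharp groups, and adaptive sampling handles them without a logarithmic loss. Appendix D specifies the last step and shows that $n\asymp k\lambda^2/\tau^2$ suffices.

### 5.3 Is softmax optimal?

The softmax objective $\Phi_\beta(r)=\beta^{-1}\log(G^{-1}\sum_ge^{\beta r_g})$ is $\varepsilon$-faithful exactly when $\beta\ge(\log G)/\varepsilon$.

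**Corollary 2 (Large banks).** *Let $M\ge2^G$ and $\varepsilon\le1/32$. For every $q\le1/16$ and all sufficiently small $\tau$, the least cost of an $\varepsilon$-faithful objective is*

$$\Theta\left(\frac G{\tau^2}\min\left\{1,\frac q\varepsilon\right\}^2\right).$$

*It is attained by (2), whose penalty is then $\varepsilon(1-\sum_g\sqrt{w_g/G})$, a multiple of the squared Hellinger distance from uniform. Every $\varepsilon$-faithful softmax costs $\Omega(G\tau^{-2}\min\{1,q\log G/\varepsilon\}^2)$.*

For $q\le\varepsilon/\log G$, softmax thus loses a factor $\Omega(\log^2G)$.

## 6 Discussion

The cost of agreement labels comes from changes in the weights that an objective places on groups. A fixed set of possible mixtures allows these weights to jump, which removes the benefit of similar candidates. A suitable penalty restores that benefit, and Theorem 2 gives the optimal exchange rate between labels and fidelity to the worst group.

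**Limitations.** The tolerance concerns the published score. For the exact maximum, the guarantee is only regret $\tau+\varepsilon$. The matching rate (3) requires small $\tau$, and we have not optimized the lower-order term or the constants. For $M<2^G$ and $q>\varepsilon/(50L)$, we do not prove a matching upper bound. Theorem 1 leaves a factor $G\log(2G)$ for individual objectives. All results use the independent-label oracle at fixed confidence.

## A From Matchings to Agreement Queries

Vectors $x_1,\dots,x_J$ and $y_1,\dots,y_J$ form a *matching with margin $\Gamma$* if every $x_i+y_j$ lies in $\mathcal X$ and there are numbers $\alpha_i,\beta_j$ with

$$\Phi(x_i+y_i)=\alpha_i+\beta_i,\qquad\Phi(x_i+y_j)\ge\alpha_i+\beta_j+\Gamma\quad(i\ne j).\tag{4}$$

This definition is symmetric in the two families. Diameters below use the sup norm.

**Lemma 1.** *Suppose a matching has $2\le J\le M$ and margin $\Gamma>\tau$. If the $x_i$ have diameter at most $s\le1/16$ and the $y_j$ have diameter at most $q/2$, then $A_\Phi(M,q,\tau)\ge(\log J)/(13s^2)$.*

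*Proof.* By (4) and the Lipschitz property,

$$\beta_j-\beta_i\le\Phi(x_i+y_j)-\Phi(x_i+y_i)\le q/2.$$

Replace $y_j$ by $y_j-\beta_j\mathbf1$. This family has diameter at most $q$, and $j=i$ now minimizes $\Phi(x_i+y_j)$ with gap at least $\Gamma$. Shift all $x_i$ by one multiple of $\mathbf1$ so that $x_1+y_1\in[1/4,3/4]^G$. With $\underline y$ the coordinatewise minimum of the $y_j$, set

$$d_j=y_j-\underline y\in[0,q]^G,\qquad c^{(i)}=x_i+\underline y\in[1/8,13/16]^G.$$

To realize these vectors, represent a point of group $g$ by a uniform $U\in[0,1]$. Candidate $j$ predicts one when $U<d_{jg}$. Since $\min_jd_{jg}=0$, the disagreement region is $U<q_g$, where $q_g=\max_jd_{jg}$. Give this region label zero. In instance $i$, give the remaining points label mean $c^{(i)}_g/(1-q_g)\in[1/8,13/15]$. Pad the bank to size $M$ with duplicates, identifying each duplicate with its original.

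The instances differ only in their agreement labels. The inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ bounds the divergence of one such label by $11s^2$.

On instance 1, some $i\ne1$ is returned with probability at most $1/(10(J-1))$. On instance $i$, it is returned with probability at least $0.9$. By Kaufmann et al. (2016, Lemma 1), the expected sum of per-query divergences is at least the binary divergence between these two probabilities. Hence the number $N$ of agreement queries satisfies

$$11s^2\,\mathbb E_iN\ge0.9\log(10(J-1))-\log2\ge0.9\log J.\qquad\square$$

## B The Agreement Modulus

*Proof of Theorem 1.* Write $\omega=\omega_\Phi(q)$. Call $c'\in[0,1]^G$ feasible if $d_m+c'\in\mathcal X$ for all $m$. By (1), a candidate that is optimal at a feasible $c'$ has regret at most $\omega\|c'-c\|$.

If $\omega\le\tau$, any feasible $c'$ works and no query is needed. Otherwise, Hoeffding's inequality gives $\|\widehat c-c\|\le\tau/(2\omega)$ with probability $0.9$ from $O(G\log(2G)\omega^2/\tau^2)$ queries. On this event there is a feasible $c'$ within that distance of $\widehat c$, and any such $c'$ gives regret at most $\tau$.

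For the lower bound, assume $\omega>0$ and choose a parallelogram whose ratio in (1) is at least $\omega/2$. Divide $d$ into two equal parts and $e$ into $N$ equal parts, and put $s=\|e\|/N$. Mixed differences add, and $\mathcal X$ is convex. One of the $2N$ pieces can therefore be labeled so that

$$\Phi(x_1+y_2)+\Phi(x_2+y_1)-\Phi(x_1+y_1)-\Phi(x_2+y_2)\ge\omega s/4,$$

with $\|x_1-x_2\|=s$ and $\|y_1-y_2\|\le q/2$. Choosing $\beta_2-\beta_1$ to equalize the two off-diagonal surpluses gives a matching with margin $\omega s/8$. For all small $\tau$, some $N$ gives $8\tau/\omega<s\le16\tau/\omega\le1/16$. Lemma 1 completes the proof. $\square$

*Proof of Corollary 1.* If the gradient is $K$-Lipschitz from the sup norm to $\ell_1$, integration along $e$ gives $\omega_\Phi(q)\le Kq$.

Conversely, suppose $\omega_\Phi(q)\le Kq$ for small $q$. Mollification preserves this bound away from the boundary of $\mathcal X$. The Hessians of the mollifications then satisfy $|d^\top\nabla^2\Phi\,e|\le K\|d\|\|e\|$, so their gradients are $K$-Lipschitz. These gradients are also bounded. By Arzelà–Ascoli, $\Phi$ has a $K$-Lipschitz gradient in the interior. Theorem 1 now gives statement 2, and the case $K=0$ gives statement 1.

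If $\Phi$ is positively homogeneous, shrinking a parallelogram toward the origin preserves its ratio in (1) and keeps it in $\mathcal X$. Thus $\omega_\Phi$ is constant. If the constant is zero, $\Phi$ is affine near the origin and hence linear. $\square$

## C A Lower Bound for Every Faithful Objective

A *cone slice* of dimension $n$ and radius $b$ consists of a point $x^0$ and nonzero vectors $e_1,\dots,e_n\in\{0,\pm1\}^G$ with disjoint supports. For all $u\in[-b,b]^n$, we require $x^0+\sum_ju_je_j\in[-1/4,1/4]^G$ and

$$\psi(u):=\Phi\Big(x^0+\sum_ju_je_j\Big)-\Phi(x^0)\ge\frac{\|u\|_1}{2n}-\frac b4.\tag{5}$$

In particular, $b\le1/4$.

### C.1 Faithfulness forces a narrow cone slice

**Lemma 2.** *Let $\Phi$ be $\varepsilon$-faithful with $\varepsilon\le1/32$. If $n,T\ge1$ are integers with $(2n-1)2^T\le G$, then $\Phi$ has a cone slice of dimension $n$ and radius $b=8\varepsilon/T$.*

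*Proof.* Place distinct groups at the leaves of $2n-1$ complete binary trees of depth $T$. A *state at depth $t$* chooses one depth-$t$ node in each tree. Identify it with the uniform distribution $w$ on the leaves below those nodes. For $t<T$, a state has children $w_\sigma$, indexed by $\sigma\in\{\pm1\}^{2n-1}$, and their average is $w$. Define

$$\Omega_t(w)=\max_{\|x\|\le tb}\{\langle w,x\rangle-\Phi(x)\}.$$

Faithfulness gives $0\le\Omega_t\le\varepsilon$. Telescoping along a uniformly random path, we find a state $w$ at some depth $t<T$ with

$$\mathbb E_\sigma\Omega_{t+1}(w_\sigma)-\Omega_t(w)\le\varepsilon/T.$$

Let $x^0$ attain $\Omega_t(w)$, and put

$$D(\sigma)=\Omega_{t+1}(w_\sigma)-\langle w_\sigma,x^0\rangle+\Phi(x^0).$$

Then $D\ge0$ and $\mathbb ED\le\varepsilon/T$. Strictly more than half of the sign vectors therefore satisfy $D(\sigma)\le2\varepsilon/T=b/4$. Call these vectors good.

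The Sauer–Shelah lemma (Sauer, 1972) states that more than $\sum_{i<n}\binom Bi$ vectors in $\{\pm1\}^B$ realize every sign pattern on some $n$ coordinates. For $B=2n-1$, this sum is $2^{B-1}$. We may thus assume that the good vectors realize every pattern on the first $n$ trees.

Let $e_j$ equal $+1$ below the positive child of the chosen node in tree $j$, equal $-1$ below its negative child, and vanish elsewhere. Then $\langle w_\sigma,e_j\rangle=\sigma_j/(2n-1)$. Given $u\in[-b,b]^n$, choose a good $\sigma$ with $\sigma_ju_j=|u_j|$ for $j\le n$. The point $x=x^0+\sum_ju_je_j$ has norm at most $(t+1)b\le1/4$, so

$$\Phi(x)\ge\langle w_\sigma,x\rangle-\Omega_{t+1}(w_\sigma)=\Phi(x^0)+\frac{\|u\|_1}{2n-1}-D(\sigma).$$

This implies (5). $\square$

### C.2 A cone slice contains matchings at every pair of scales

**Lemma 3.** *There is a universal $\kappa_0>0$ with the following property. Given a cone slice and $0<s,t\le b/9$, there is a matching of size $2^n$ and margin $\kappa_0st/b$ whose two families have diameters at most $s$ and $t$.*

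*Proof.* By symmetry, assume $t\le s$. The map $u\mapsto\sum_ju_je_j$ preserves the sup norm, so it suffices to construct the matching for $\psi$, with all sums in $[-b,b]^n$.

**Contact points.** For $\theta\in[0,1]^n$, choose a minimizer $u(\theta)$ of

$$\psi(u)-\frac{\langle\theta,u\rangle}{8n}\quad\text{over }[-b,b]^n.\tag{6}$$

The minimum is at most $\psi(0)=0$, so (5) gives $\|u(\theta)\|_1\le2nb/3$. Adding the optimality inequalities for two slopes gives

$$\langle\theta-\theta',u(\theta)-u(\theta')\rangle\ge0.$$

Consequently, $v(\theta)=u(\theta)+b\theta$ satisfies

$$\|v(\theta)\|_1\le2nb,\qquad\|u(\theta)-u(\theta')\|_2\le\|v(\theta)-v(\theta')\|_2.\tag{7}$$

**Localization.** Put $R=\lceil2b/s\rceil\le3b/s$, and tile $\mathbb R^n$ by half-open cubes of side $\ell=b/R\le s/2$. An $\ell_1$ ball of radius $rn\ell$ meets at most $(2e(r+1))^n$ cubes. Indeed, these cubes lie in a ball of radius $(r+1)n\ell$, whose volume is $(2(r+1)n\ell)^n/n!$.

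By (7), the values of $v$ meet at most $(17R)^n$ cubes. Within one such cube, the corresponding values of $u$ have $\ell_1$ diameter at most $n\ell$, so they meet at most $11^n$ cubes. Classify slopes by the pair of cubes containing $v$ and $u$. There are at most $(187R)^n$ classes.

Restrict $\theta$ to the grid $(KR)^{-1}\{1,\dots,KR\}^n$, where $K$ is a large universal integer. Some class contains at least $(K/187)^n$ grid points. Since $b\theta=v-u$, any two of its slopes differ by less than $2/R$ in each coordinate. Each coordinate thus takes at most $2K$ values in the class.

**Separation.** Fix a member $\theta^0$ of this class, and let

$$I=\{j:|u(\theta^0)_j|\le8b/9\}.$$

At most $3n/4$ coordinates lie outside $I$. Two members that differ in fewer than $n/8$ coordinates of $I$ therefore differ in at most $7n/8$ coordinates altogether. Each member has at most $2^n(2K)^{7n/8}$ such neighbors, including itself.

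Greedy selection leaves at least $(K^{1/8}/748)^n$ members that pairwise differ in at least $n/8$ coordinates of $I$. For $K$ large enough, we can choose $2^n$ of them. Call them $\theta_i$, and set

$$u_i=u(\theta_i),\qquad z_i=\tfrac R2(\theta_i-\theta^0)\mathbf1_I,$$

where multiplication by $\mathbf1_I$ zeroes the other coordinates. Then $\|z_i\|\le1$, and $\|z_i-z_j\|_2^2\ge n/(32K^2)$ for $i\ne j$.

**The matching.** Take $x_i=u_i+tz_i/4$ and $y_j=-tz_j/4$. These families have diameters at most $s$ and $t$. The sum $x_i+y_j$ agrees with $u_i$ outside $I$. On $I$, its entries have magnitude at most $8b/9+s/2+t/2\le b$. It is therefore feasible in (6), which gives

$$\psi(x_i+y_j)\ge\psi(u_i)+\frac t{32n}\langle\theta_i,z_i-z_j\rangle,$$

with equality when $i=j$. On $I$ we have $\theta_i=\theta^0+2z_i/R$. Hence, with $f_i=\langle\theta^0,z_i\rangle+\|z_i\|_2^2/R$,

$$\langle\theta_i,z_i-z_j\rangle=f_i-f_j+\|z_i-z_j\|_2^2/R.$$

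Thus (4) holds with $\alpha_i=\psi(u_i)+tf_i/(32n)$, $\beta_j=-tf_j/(32n)$, and margin

$$\frac t{1024K^2R}\ge\frac{st}{3072K^2b}.\qquad\square$$

### C.3 Proof of Theorem 2(a) and the softmax bound

Suppose $\Phi$ has a cone slice with $2^n\le M$. Put $t=\min\{q/2,b/9\}$ and $s=2\tau b/(\kappa_0t)$. If $\tau\le\kappa_0t/18$, then $s\le b/9\le1/36$, and Lemma 3 gives a matching with margin $2\tau$. Lemma 1 yields

$$A_\Phi(M,q,\tau)\gtrsim\frac n{\tau^2}\min\{1,q/b\}^2.\tag{8}$$

Now take

$$n=\max\{1,\lfloor k/4\rfloor\},\qquad T=\left\lfloor\log_2\frac G{2n-1}\right\rfloor.$$

Then $k/7\le n\le k$, $T\ge1$, and $L/3\le T\le3L$. Lemma 2 provides a slice with $b\asymp\varepsilon/L$, so (8) proves Theorem 2(a).

For a faithful softmax, keep this $n$ and take $x^0=0$. Give each $e_j$ exactly $\lfloor G/(2n)\rfloor\ge G/(4n)$ entries of each sign. At $x=\sum_ju_je_j$, Jensen's inequality gives

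$$\frac1G\sum_ge^{\beta x_g}\ge\frac1{4n}\sum_je^{\beta|u_j|}\ge\frac14e^{\beta\|u\|_1/n}.$$

Thus (5) holds with $b=4(\log4)/\beta\le8\varepsilon(\log2)/\log G\le1/4$. Equation (8) gives the softmax bound in Corollary 2. $\square$

## D The Matching Upper Bound

### D.1 Weights and linearization

Put $\eta=\varepsilon(1-1/p)$ and $H=\sqrt kL/\varepsilon$. We use

$$p\ge2,\qquad p/\eta\le4L/\varepsilon,\qquad(G/k)^{1/p}\le e.$$

The maximizer in (2) is unique by strict concavity. It is interior because the derivative of $w^{1-1/p}$ diverges at zero. It therefore equals $\nabla\Phi^\star(r)$ and has the form

$$w_g=\frac1G\left(\frac\eta{a_g}\right)^p,\qquad a_g=\nu(r)-r_g>0,\tag{9}$$

where $\nu(r)$ is determined by $\sum_gw_g=1$. The function $\nu$ is smooth, monotone, and shift-equivariant. Each $a_g$ is thus 2-Lipschitz in $r$.

Since $w_g\le1$, we have $a_g\ge\eta G^{-1/p}\ge\eta/(e\sqrt k)$. Differentiating (9) along a segment gives

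$$\|\dot w\|_1\le\sum_g\frac{2pw_g}{a_g}\|\dot r\|\le22H\|\dot r\|.$$

Let $\widetilde c$ average $n_0$ samples from each group, so that $\mathbb E\|\widetilde c-c\|^2\lesssim\log(2G)/n_0$. Define

$$w_m=\nabla\Phi^\star(d_m+\widetilde c),\qquad h_m=\Phi^\star(d_m+\widetilde c)-\langle w_m,\widetilde c\rangle.$$

Equation (2) shows that $h_m\in[-\varepsilon,q]$. For every $m$,

$$|\Phi^\star(R_m)-h_m-\langle w_m,c\rangle|\le11H\|\widetilde c-c\|^2.\tag{10}$$

Condition on the pilot. Below, $w_g$ and $a_g$ denote the quantities in (9) for candidate 1.

### D.2 Groups on which the errors nearly cancel

Under the assumptions of Theorem 2(b),

$$\lambda=4pq/\eta\le16Lq/\varepsilon\le1/e.$$

The sharp groups are $S=\{g:a_g<4pq\}$. Each has weight greater than $\lambda^{-p}/G$, so

$$|S|\le G\lambda^p\le G\lambda^2e^{-(p-2)}=k\lambda^2.\tag{11}$$

Changing the candidate changes $a_g$ by at most $2q$. For $g\notin S$, put $x=2q/a_g\le1/(2p)$. Then $w_{mg}/w_g$ lies between $(1+x)^{-p}\ge1-px$ and $(1-x)^{-p}\le1+2px$. Therefore

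$$|w_{mg}-w_g|\le\lambda w_g(Gw_g)^{1/p}\le e\lambda w_g\max\{1,\sqrt{kw_g}\}.\tag{12}$$

For $g\notin S$, let $\widehat c_g$ average $\lceil nw_g\rceil$ fresh samples, so that $\mathbb E|\widehat c_g-c_g|\le1/(2\sqrt{nw_g})$. Define

$$E_m=\sum_{g\notin S}(w_{mg}-w_g)(\widehat c_g-c_g).$$

We bound $\mathbb E\max_m|E_m|$ by splitting the groups according to weight.

By (12), the groups with $w_g>1/k$ contribute at most

$$\sum_g\frac{e\lambda w_g\sqrt{kw_g}}{2\sqrt{nw_g}}\le\frac{e\lambda}2\sqrt{\frac kn}.$$

The other groups have coefficients at most $e\lambda w_g$. If $k=G$, taking absolute values and using $\sum_g\sqrt{w_g}\le\sqrt G$ gives the same bound for them.

If $k<G$, then $M<2^{k+1}$. By Hoeffding's lemma, each candidate's sum over these groups is sub-Gaussian with variance proxy $e^2\lambda^2/(4n)$. The expected maximum absolute value is at most $e\lambda\sqrt{\log(2M)/(2n)}$. In both cases,

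$$\mathbb E\max_m|E_m|\lesssim\lambda\sqrt{k/n}.\tag{13}$$

### D.3 Sharp groups

Condition also on these estimates, and set

$$h'_m=h_m+\sum_{g\notin S}w_{mg}\widehat c_g\in[-1,2],\qquad V_m=h'_m+\sum_{g\in S}w_{mg}c_g.$$

If $S$ is empty, return a minimizer of $V_m$. Otherwise, let $\mathcal K$ be the convex hull of the pairs $(w_m|_S,h'_m)$. For every $(x,h)\in\mathcal K$, the entries of $x$ are positive and sum to at most one. The function $\Psi(x)=-2\sum_g\sqrt{x_g}$ has Bregman divergence

$$B(y,x)=\sum_g\frac{(\sqrt{y_g}-\sqrt{x_g})^2}{\sqrt{x_g}}.$$

Start from a point $(x^1,h^1)$ minimizing $\Psi$ over $\mathcal K$. In round $t\le n$, query group $g$ with probability $x^t_g$, and make no query with the remaining probability. For the queried group, let $\ell^t_g$ be the sample divided by $x^t_g$. Set the other coordinates to zero. Then $\ell^t\ge0$ is conditionally unbiased for $c|_S$. Update by

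$$(x^{t+1},h^{t+1})\in\operatorname*{arg\,min}_{(x,h)\in\mathcal K}\{\langle x,\ell^t\rangle+h+\sqrt n\,B(x,x^t)\}.$$

Let $(x^*,h^*)$ be the pair of a candidate minimizing $V_m$. First-order optimality gives

$$\langle x^{t+1}-x^*,\ell^t\rangle+h^{t+1}-h^*\le\sqrt n\,[B(x^*,x^t)-B(x^*,x^{t+1})-B(x^{t+1},x^t)].$$

The scalar inequality $x-y\le2\sqrt x(\sqrt x-\sqrt y)$ and the arithmetic–geometric mean inequality give

$$\langle x^t-x^{t+1},\ell^t\rangle\le\sqrt n\,B(x^{t+1},x^t)+\frac1{\sqrt n}\sum_g(x^t_g)^{3/2}(\ell^t_g)^2.$$

The last sum has conditional expectation at most $\sum_g\sqrt{x^t_g}\le\sqrt{|S|}$. We also have $B(x^*,x^1)\le\Psi(x^*)-\Psi(x^1)\le2\sqrt{|S|}$ and $h^1-h^{n+1}\le3$. Adding the two displays and summing over rounds yields

$$\mathbb E\sum_{t=1}^n[\langle x^t-x^*,c|_S\rangle+h^t-h^*]\le3\sqrt{n|S|}+3.$$

Express the average of the first $n$ iterates as a mixture of candidate pairs, and draw $\widehat m$ from that mixture. By (11),

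$$\mathbb E[V_{\widehat m}-\min_mV_m]\le6\sqrt{|S|/n}\le6\lambda\sqrt{k/n}.\tag{14}$$

### D.4 Proof of Theorem 2(b) and Corollary 2

The difference $V_m-h_m-\langle w_m,c\rangle$ equals $E_m$ plus a term common to all candidates. Equations (10), (13), and (14) therefore give

$$\mathbb E\Big[\Phi^\star(R_{\widehat m})-\min_m\Phi^\star(R_m)\Big]\lesssim\frac{H\log(2G)}{n_0}+\lambda\sqrt{\frac kn}.$$

Choose $n_0=\lceil CH\log(2G)/\tau\rceil$ and $n=\lceil Ck\lambda^2/\tau^2\rceil$ for a sufficiently large universal $C$. The expected regret is then at most $\tau/10$, and Markov's inequality gives the required confidence. The selector makes at most $Gn_0+2n+G$ queries. This proves Theorem 2(b).

For Corollary 2, we have $k=G$, $L=1$, and $p=2$. Theorem 2(b) covers $q\le\varepsilon/50$. For larger $q$, let $S$ contain every group. Then $E_m=0$, and the first inequality in (14) shows that $n\asymp G/\tau^2$ suffices. Theorem 2(a) supplies the matching lower bound in both cases. $\square$
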